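\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newenvironment{proofof}[2]{\subsection*{Proof of #1~\ref{#2}}}{\qed}

\newcommand{\SX}{\mathit{SX}}
\newcommand{\BX}{\widehat{X}}
\newcommand{\pA}{\mathsf{A}}
\newcommand{\od}{{\bar d}}
\newcommand{\pt}[3]{\langle #2,#3\rangle_{#1}}
\newcommand{\qedex}{\hfill$\diamond$}

\title{The multi-round arbitrage game in Automated Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The arbitrage theorem of Bartoletti, Chiang and Lluch-Lafuente identifies the best single swap on a two-token Automated Market Maker (AMM) whose swap rate function is output-bounded, strictly monotonic, additive and reversible. We study the game where a player with enough funds may fire any finite sequence of swaps, deposits and redeems. We determine its exact value for every positive, monotonic swap rate function under which splitting a swap never reduces the output. The player can either extract almost all the value that other users hold in the AMM, or is confined by a convex curve given by a differential equation; an explicit condition separates the two cases. Under the hypotheses of the original theorem, it follows that one swap is optimal in all states if and only if the swap rate function is homogeneous. We then add fees on the input token to such homogeneous functions. One swap remains optimal for all states, prices and direction-dependent fees if and only if a gross substitutes condition holds. Even with equal fees, two opposite swaps can beat every single swap, contrary to a claim in the literature on constant function market makers.
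\end{abstract}

\section{Introduction}

An Automated Market Maker (AMM) is a smart contract that keeps reserves of two tokens and quotes a rate for exchanging them. Anyone can swap at that rate, buy a share of the reserves with a deposit, or give the share back with a redeem. When the quoted rate departs from the market rate, an arbitrageur can profit at the expense of the shareholders. The size of this profit is both the incentive that keeps the AMM aligned with the market and the loss that liquidity providers must be prepared to bear.

Bartoletti, Chiang and Lluch-Lafuente~\cite{BCL22} study this problem in an operational model that takes the \emph{swap rate function} as a parameter. Their main result, Theorem~6.3, considers a player who owns no shares, and a swap rate function that is output-bounded, strictly monotonic, additive and reversible. It states that if a swap aligns the internal exchange rate of the AMM with the external one, then it gains strictly more than any other swap in the same direction.

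In that game the player moves once. On a blockchain, however, she can split a swap, overshoot and swap back, or resize the AMM between two swaps. A bound on the loss of liquidity providers has to cover all these strategies, and the one-move bound does not. We will see an AMM that satisfies all four hypotheses and is aligned with the market, so that every single swap loses money, and from which a longer strategy extracts almost everything (Example~\ref{ex:drain}).

\subsection{Contributions}

We work in the model of~\cite{BCL22}: amounts are real numbers, external prices are constant, internal exchange rates are finite, and the player has enough atomic tokens for her strategy. Swap rates are positive. The player may own shares, and may fire any finite sequence of transactions.

\begin{enumerate}
\item We compute the value of this game for every swap rate function that is monotonic and \emph{subadditive}, meaning that splitting a swap never reduces its output (Theorem~\ref{thm:main}). Reversibility, output-boundedness and strictness are dropped, additivity is relaxed to an inequality, and neither homogeneity nor continuity is assumed. The theorem also characterises the states in which the AMM can be drained.

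\item We delimit the original theorem exactly. For output-bounded, monotonic, additive and reversible functions, in each state either one swap is optimal among all strategies or the AMM can be drained. The first alternative holds in all states if and only if the function is homogeneous (Theorem~\ref{thm:dichotomy}).

\item Charging a fee on the output of an output-bounded, monotonic function preserves subadditivity (Lemma~\ref{lem:outfee}). The main theorem therefore solves the game with such fees.

\item Fees on the input token may destroy subadditivity. For a fee-less function with all five properties in item~2, we prove that one swap is optimal for all states, prices and pairs of directional input fees if and only if the function satisfies a gross substitutes condition (Theorem~\ref{thm:infee}). The constant product satisfies it with equality. For the internal rates $(r_1/r_0)^{1+q}$, with $q>0$ and $q\neq1$, and for every nonzero fee common to both directions, there are a state and prices where two swaps beat one (Theorem~\ref{thm:twoswaps}).
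\end{enumerate}
All the proofs are in the appendices.

\subsection{Related Work}

The one-move theorem has been mechanised for the constant product by Pusceddu and Bartoletti~\cite{PB24}. Dessalvi, Bartoletti and Lluch-Lafuente~\cite{DBL26} add an input fee to the constant product. They find the best single swap, and show that splitting a swap reduces the gain. Bartoletti, Marchesin and Zunino~\cite{BMZ25} certify that, on a fee-less constant product AMM with no pending transactions, no sequence of swaps beats the arbitrage swap. These results concern one swap rate function, while ours concern classes of functions.

Angeris and Chitra~\cite{AC20} observe that one trade is optimal among sequences of trades if the market maker is \emph{path deficient}, that is, if trading can only shrink the set of reserves reachable in one trade. This covers fee-less market makers with a quasiconcave invariant, as long as liquidity is fixed. In \S2.3.1 of the arXiv version they also state, with a proof sketch, that every quasiconcave, strictly increasing invariant with an input fee is path deficient. The sketch shows that the invariant grows, but this does not make the reachable sets nested, and Theorem~\ref{thm:twoswaps} gives counterexamples. Theorem~\ref{thm:infee} provides a hypothesis under which their conclusion does hold for two tokens.

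Danos and Wang~\cite{DW23} prove that a large class of AMMs offers no risk-free revenue to an attacker. Lee~\cite{Lee23} characterises the absence of such revenue by the existence of an increasing invariant, and shows that homogeneous invariants stay safe under deposits and redeems. We borrow from~\cite{Lee23} the idea of tracking reserves per share. Homogeneity is also one of the axioms studied in~\cite{SKM22}, and it is known to make proportional deposits preserve prices~\cite{AAECB22,BCL22}. We show that it is necessary in the setting of~\cite{BCL22}, and we compute the extractable value whether or not it holds.

Bichuch and Feinstein~\cite{BF25} design a fee that is indifferent to splitting, by integrating a fee-adjusted marginal price. Our equation~\eqref{eq:branch} specialises to theirs for a homogeneous AMM with an output fee. In general it uses the best rate over all the sizes that the player can give to the AMM. We solve it by the classical method of Euler polygons, and our draining strategy is a version of the money pump argument of consumer theory.

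\section{AMMs and the arbitrage game}
\label{sec:model}

We recall the part of the model of~\cite{BCL22} that we need, and then extend the game.

\subsection{AMM basics}

Fix two atomic tokens $\tau_0,\tau_1$ with external prices $P=(P_0,P_1)$, both positive, and let $Q=(0,\infty)^2$. A state $\Gamma$ contains the users' wallets and an AMM with reserves $r=(r_0,r_1)\in Q$. Shares of the AMM are \emph{minted tokens}. Their supply is $S>0$, and each is priced $(P\cdot r)/S$. The \emph{net worth} of a user is the total price of her wallet, and her \emph{gain} from a sequence of transactions is the change in her net worth.

For a direction $d\in\{0,1\}$ we write $\od=1-d$, and $\pt{d}{s}{t}$ for the point whose coordinate $d$ is $s$ and whose coordinate $\od$ is $t$. There are three kinds of transactions.
\begin{itemize}
\item A \emph{deposit} pays $(v/S)\,r$ into the AMM and mints $v>0$ shares.
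\item A \emph{redeem} burns $v$ of the sender's shares, with $0<v<S$, and pays her $(v/S)\,r$.
\item A \emph{$d$-swap} pays $x>0$ units of $\tau_d$ and returns $f_d(x,r)=x\cdot\SX_d(x,r)$ units of $\tau_\od$. The reserves become
\[
r\oplus_d x=\pt{d}{r_d+x}{\,r_\od-f_d(x,r)},
\]
and the swap is \emph{enabled} if this point is in $Q$. We set $f_d(0,r)=0$.
\end{itemize}
The \emph{swap rate function} is the pair $\SX=(\SX_0,\SX_1)$. In~\cite{BCL22} both components come from one function, as $\SX_d(x,r)=\SX(x,r_d,r_\od)$; we allow them to differ. Throughout, $\SX_d$ is positive on $(0,\infty)\times Q$, and the \emph{internal exchange rate} $X_d(r)=\lim_{x\to0}\SX_d(x,r)$ exists and is finite. Both facts hold in the setting of~\cite[Theorem~6.3]{BCL22}. We set $X_d=0$ on the coordinate axes.

\subsection{The swap rate function}

Write $r\preceq_d r'$ when $r_d\le r'_d$ and $r_\od\ge r'_\od$, and $r\prec_d r'$ when both inequalities are strict. Thus an enabled $d$-swap satisfies $r\prec_d r\oplus_d x$.

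\begin{defi}[Properties of swap rates]
A swap rate function has one of the following properties if the condition holds for both $d$, all $r,r'\in Q$, and all positive $x,x',y,a$.
\begin{itemize}
\item \emph{Output-bounded}: $r\oplus_d x\in Q$.
\item \emph{Monotonic}: $x\le x'$ and $r\preceq_d r'$ imply $\SX_d(x',r')\le\SX_d(x,r)$. It is \emph{strictly} monotonic if equality requires $(x,r)=(x',r')$.
\item \emph{Subadditive}: if $r\oplus_d x\in Q$, then $f_d(x+y,r)\le f_d(x,r)+f_d(y,r\oplus_d x)$. It is \emph{additive} if equality holds.
\item \emph{Reversible}: if $r\oplus_d x\in Q$, then $(r\oplus_d x)\oplus_\od f_d(x,r)=r$.
\item \emph{Homogeneous}: $\SX_d(ax,ar)=\SX_d(x,r)$.
\end{itemize}
\end{defi}

All these notions except subadditivity are from~\cite[\S5]{BCL22}. Note that in subadditivity the second swap is evaluated at the updated reserves.

\subsection{Strategies and passive reserves}

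A \emph{strategy} of the player $\pA$ is a finite sequence of her transactions on the AMM, each enabled when it is fired. As in~\cite{BCL22}, she has as many atomic tokens as she needs. She can only redeem shares that she owns. The \emph{value} $V(\Gamma)$ is the supremum of her gain over all strategies. We write $V_1(\Gamma)$ for the supremum over strategies with at most one transaction.

Let $m$ be the number of shares held by the other users, which $\pA$ cannot change. If $m=0$ then all her gains are zero, so hereafter all states have $m>0$. We define the \emph{passive reserves} $u$ and the \emph{scale} $a$ of $\Gamma$ by
\[
u=\frac{m}{S}\,r,\qquad a=\frac{S}{m}\ge1,\qquad\text{so that } r=au .
\]
Every pair $(u,a)\in Q\times[1,\infty)$ occurs in some reachable state: another user creates the AMM, and then $\pA$ deposits.

\begin{lem}[Passive reserves]
\label{lem:passive}
For any swap rate function:
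\begin{enumerate}[(a)]
\item a strategy that changes the passive reserves from $u$ to $u'$ has gain $P\cdot(u-u')$;
\item deposits and redeems of $\pA$ preserve $u$, and one of them suffices to change the scale to any other value in $[1,\infty)$;
\item at scale $a$, a $d$-swap with input $ax$ changes $u$ into $\pt{d}{u_d+x}{\,u_\od-x\cdot\SX_d(ax,au)}$.
\end{enumerate}
\end{lem}

We call the move in (c) a \emph{$d$-step} of size $x$ at scale $a$, and $\SX_d(ax,au)$ its \emph{rate}. A point is \emph{attainable} if finitely many enabled steps, at arbitrary scales $a\geq1$, lead to it from $u$. By the lemma,
\[
V(\Gamma)=P\cdot u-\inf\{P\cdot v \mid v\text{ attainable}\}.
\]
We say that $\Gamma$ is \emph{drainable} if $V(\Gamma)=P\cdot u$. In such a state $\pA$ can leave the other shareholders with arbitrarily little.

\section{The value of the arbitrage game}
\label{sec:value}

In this section $\SX$ is monotonic and subadditive.

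\subsection{Best exchange rates}

Since the player chooses the scale before each swap, the rate that matters to her is the best one over all scales.

\begin{defi}[Best exchange rate]
For $u\in Q$, let $\BX_d(u)=\sup_{a\ge1}X_d(au)\in(0,\infty]$. On the axes, let $\BX_d=0$. A point $u$ is \emph{crossed} if $\BX_0(u)\,\BX_1(u)>1$.
\end{defi}

Although $\SX$ may be discontinuous, the best rate at a point can be approached uniformly around that point.

\begin{lem}[Local rates]
\label{lem:local}
\leavevmode
\begin{enumerate}[(a)]
\item A $d$-step from $v$ has rate at most $\BX_d(v)$. If $v\preceq_d v'$ in $Q$, then $\BX_d(v')\le\BX_d(v)$.
\item Let $z\in Q$ and $\beta<\BX_d(z)$. There are $a\ge1$, $\eta>0$, $M<\infty$ and a neighbourhood $N$ of $z$ such that every $d$-step from $N$ of size at most $\eta$ at scale $a$ is enabled and has rate in $(\beta,M]$.
\item $\BX_d$ is lower semicontinuous on $Q$, and the set of crossed points is open.
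\end{enumerate}
\end{lem}

At a crossed point the player can sell a token at one scale and buy it back more cheaply at another. Her profit shrinks the passive reserves, but she can compensate by increasing the scale, so the opportunity never disappears.

\begin{lem}[Draining]
\label{lem:drain}
If a crossed point is attainable, then $\Gamma$ is drainable. Moreover, as $\varepsilon\to0$, a gain of at least $P\cdot u-\varepsilon$ is achieved with $O(\log(1/\varepsilon))$ transactions and with an amount of atomic tokens that does not depend on $\varepsilon$.
\end{lem}

\subsection{The frontier}

Suppose now that the player trades in one direction, in very small steps, always at nearly the best scale. The passive reserves then follow the curve defined next. We write $h'_+$ for the right derivative of $h$.

\begin{defi}[Frontier]
Let $u\in Q$ be not crossed. The \emph{$d$-branch} from $u$ is the continuous function $h_d:[u_d,\infty)\to[0,\infty)$ such that
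\begin{equation}
\label{eq:branch}
h_d(u_d)=u_\od,\qquad (h_d)'_+(s)=-\BX_d\big(\pt{d}{s}{h_d(s)}\big)\quad\text{for all } s\ge u_d .
\end{equation}
The \emph{frontier} of $u$ is the set $F(u)=\{\pt{d}{s}{h_d(s)} \mid d\in\{0,1\},\ s\ge u_d\}$.
\end{defi}

\begin{lem}[Branches]
\label{lem:branch}
If $u$ is not crossed, then each branch exists and is unique. It is convex, and strictly decreasing as long as it is positive. Every point of $F(u)\cap Q$ is a limit of attainable points.
\end{lem}

The next lemma shows that large swaps and changes of direction do not help. Its hypothesis only concerns the frontier: crossed points may exist elsewhere.

\begin{lem}[Invariance]
\label{lem:invariance}
Assume that neither $u$ nor any other point of $F(u)$ is crossed. Let $U$ be the set of $v\in Q$ such that $v\ge z$ componentwise for some $z\in F(u)$. Then every enabled step from a point of $U$ ends in $U$.
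\end{lem}

\subsection{Arbitrage}

We can now state our main result. The principle of aligning internal and external rates survives in case (b), with the best rate in place of the internal one and the frontier in place of a single swap.

\begin{thm}[Multi-round arbitrage]
\label{thm:main}
Let $\SX$ be monotonic and subadditive, and let $\Gamma$ have passive reserves $u$.
\begin{enumerate}[(a)]
\item If $u$ is crossed, or if $F(u)$ contains a crossed point, then $\Gamma$ is drainable.
\item Otherwise,
\[
V(\Gamma)=P\cdot u-\min_{z\in F(u)}P\cdot z\;<\;P\cdot u .
\]
At most one direction $d$ satisfies $\BX_d(u)>P_d/P_\od$. If there is none, then $V(\Gamma)=0$. If there is one, the minimum is attained at the first point $z$ of the $d$-branch where $\BX_d(z)\le P_d/P_\od$.
\end{enumerate}
\end{thm}

In particular, whether a state is drainable does not depend on the prices.

\begin{exa}
\label{ex:drain}
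Use in both directions the swap rate function
\[
\SX(x,r_0,r_1)=\frac{r_1}{x+r_0(1+r_0+x)/(1+r_1)} .
\]
It is output-bounded and strictly monotonic by inspection. Its output is the unique one that preserves $(1+1/r_0)(1+1/r_1)$, so it is also additive and reversible. Hence it meets all the hypotheses of~\cite[Theorem~6.3]{BCL22}. We have
\[
X_0(au)=\frac{1}{X_1(au)}=\frac{u_1(1+au_1)}{u_0(1+au_0)} .
\]
For $u_0\ge u_1$, the supremum defining $\BX_0$ is taken at $a=1$, and that defining $\BX_1$ is the limit for $a\to\infty$. Therefore
\begin{equation}
\label{eq:exdrain}
\BX_0(u)\,\BX_1(u)=\frac{1+1/u_1}{1+1/u_0}\qquad(u_0\ge u_1).
\end{equation}
By symmetry, every point of $Q$ off the diagonal is crossed. Since branches leave the diagonal, every state is drainable. With equal reserves and equal prices, a player without shares has $V_1(\Gamma)=0$, while $V(\Gamma)$ is the entire value of the AMM. \qedex
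\end{exa}

\section{Additive swap rate functions}
\label{sec:additive}

We now compare $V$ with $V_1$ in the setting of~\cite{BCL22}. We first record that additive swaps follow a differential equation too. The \emph{$d$-swap curve} from $r$ is the function
\[
c_d^r(s)=\max\{0,\ r_\od-f_d(s-r_d,r)\}\qquad(s\ge r_d).
\]

\begin{lem}[Single swaps]
\label{lem:single}
Let $\SX$ be monotonic and additive.
\begin{enumerate}[(a)]
\item The function $c_d^r$ is convex. It is the unique continuous $c\ge0$ such that $c(r_d)=r_\od$ and $c'_+(s)=-X_d(\pt{d}{s}{c(s)})$ for all $s\ge r_d$.
\item If $\SX$ is output-bounded, then there is a least $x\ge0$ with $X_d(r\oplus_d x)\le P_d/P_\od$. This input maximises the gain among $d$-swaps, where $x=0$ means doing nothing, and so does any $x$ with $X_d(r\oplus_d x)=P_d/P_\od$. If $\SX$ is also strictly monotonic, the maximiser is unique.
\end{enumerate}
\end{lem}

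Part (b) contains~\cite[Theorem~6.3]{BCL22}, and does not use reversibility. The effect of reversibility is to tie together the rates in the two directions.

\begin{lem}[Opposite rates]
\label{lem:opposite}
Let $\SX$ be monotonic, additive and reversible. For all $r,r'\in Q$:
\begin{enumerate}[(a)]
\item $X_0(r)\,X_1(r)\le1$;
\item if $r\prec_d r'$, then $X_d(r)\,X_\od(r')\ge1$.
\end{enumerate}
\end{lem}

As a consequence, for reversible functions there is nothing in between the one-move gain and the total loss of the passive reserves.

\begin{thm}[One swap or everything]
\label{thm:dichotomy}
Let $\SX$ be output-bounded, monotonic, additive and reversible, and fix any prices.
\begin{enumerate}[(a)]
\item In each state $\Gamma$, exactly one of the following holds: $\Gamma$ is drainable, or $V(\Gamma)$ is attained with at most one swap.
\item $V(\Gamma)=V_1(\Gamma)$ for all $\Gamma$ if and only if $\SX$ is homogeneous.
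\end{enumerate}
\end{thm}

\section{Trading fees}
\label{sec:fees}

Let $\phi=(\phi_0,\phi_1)\in(0,1]^2$, where $1-\phi_d$ is the fee on $d$-swaps. The fee stays in the reserves, and can be charged on either side of the swap:
\[
\SX^{\mathrm{out}}_d(x,r)=\phi_d\,\SX_d(x,r),\qquad
\SX^{\mathrm{in}}_d(x,r)=\phi_d\,\SX_d(\phi_d x,r).
\]
For the constant product $r_\od/(r_d+x)$, the second formula gives the Uniswap~v2 rate considered in~\cite{BCL22,DBL26}. When the two fees are equal, we write $\phi$ for the common value of $\phi_0$ and $\phi_1$.

\subsection{Fees on the output}

\begin{lem}[Output fees]
\label{lem:outfee}
If $\SX$ is output-bounded, monotonic and subadditive, then so is $\SX^{\mathrm{out}}$. Hence Theorem~\ref{thm:main} applies to it, with best rates $\phi_d\BX_d$.
\end{lem}

\begin{exa}
\label{ex:cp}
For the constant product with a common output fee, the best rates are $\phi\,u_\od/u_d$. No point is crossed, and $h_0(s)=u_1(u_0/s)^\phi$. If $\phi\,u_1/u_0>P_0/P_1$, then
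\[
V(\Gamma)=P\cdot u-P_0\Big(1+\frac1\phi\Big)\Big(\phi\,u_0^\phi\,u_1\frac{P_1}{P_0}\Big)^{1/(1+\phi)} .
\]
A single swap ends at $\big(s,u_1(1-\phi+\phi u_0/s)\big)$ for some $s>u_0$. For $\phi<1$ this point is strictly above the frontier, and so $V(\Gamma)>V_1(\Gamma)$. \qedex
\end{exa}

\begin{exa}
Add a common output fee to Example~\ref{ex:drain}, and let $u=(n,n)$. The $0$-branch solves $h'=-\phi\,h(1+h)/(s(1+s))$, which gives
\[
(1+1/h)(1+1/s)^\phi=(1+1/n)^{1+\phi}.
\]
By~\eqref{eq:exdrain}, the product of the best rates along it is $\phi^2\big((1+1/n)/(1+1/s)\big)^{1+\phi}$. The $1$-branch is symmetric. So the state is drainable exactly when $\phi^2(1+1/n)^{1+\phi}>1$. With a fee of $0.3\%$, it is drainable for $n=331$ and not for $n=332$. \qedex
\end{exa}

\subsection{Fees on the input}

The constant product with a common input fee has the same best rates as in Example~\ref{ex:cp}, and hence the same frontier. However, a single swap ends at $\big(s,u_1/(1-\phi+\phi s/u_0)\big)$, which for $\phi<1$ is strictly \emph{below} the frontier. Thus subadditivity cannot be removed from Theorem~\ref{thm:main}, and input fees need a separate analysis.

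We call $\SX$ \emph{regular} if it is output-bounded, monotonic, additive, reversible and homogeneous. Without fees, one swap is then optimal by Theorem~\ref{thm:dichotomy}. Fees might seem only to discourage further swaps. But a player who overshoots pays her fee in a token that the AMM now values very little, and she may be able to buy it back cheaply. The following condition limits how fast that value can fall.

\begin{defi}[Substitutivity]
$\SX$ is \emph{substitutive} if $s\mapsto s\cdot X_d(\pt{d}{s}{t})$ is nondecreasing, for both $d$ and all $t>0$.
\end{defi}

For a smooth homogeneous invariant, this says that the elasticity of substitution is at least $1$, which is the gross substitutes condition of consumer theory.

\begin{thm}[Arbitrage with input fees]
\label{thm:infee}
For a regular $\SX$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\SX$ is substitutive;
\item for all $\phi\in(0,1]^2$, all states and all prices, the value of the game for $\SX^{\mathrm{in}}$ is attained with at most one swap.
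\end{enumerate}
\end{thm}

The swap rate function that preserves $r_0^{w_0}r_1^{w_1}$, with positive weights attached to the tokens, is regular. It has $X_d(r)=w_dr_\od/(w_\od r_d)$, so it is substitutive. In particular, the best single swap of~\cite{DBL26} is optimal among all sequences of swaps, deposits and redeems.

The proof that (b) implies (a) uses different fees in the two directions. Our last result shows that the failure also occurs with equal fees, for exponents arbitrarily close to that of the constant product. For $q>0$, let $\SX^{(q)}$ be the swap rate function that preserves $r_0^{-q}+r_1^{-q}$. It belongs to the constant elasticity family of~\cite{SKM22}, and has $X_d(r)=(r_\od/r_d)^{1+q}$.

\begin{thm}[Two swaps beat one]
\label{thm:twoswaps}
Each $\SX^{(q)}$ is regular and strictly monotonic. If $q\neq1$, then for every common input fee with $\phi\in(0,1)$ there are a state and prices for which two swaps in opposite directions gain strictly more than $V_1(\Gamma)$.
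\end{thm}

The invariant $(r_0^{-q}+r_1^{-q})^{-1/q}$ is concave and strictly increasing on $Q$. So these AMMs meet the condition of~\cite[\S2.3.1]{AC20}, but are not path deficient.

\begin{exa}
Let $q=2$, $\phi=1/2$ and $r=(100,1000)$; amounts are rounded to one decimal. The player swaps $10000$ units of $\tau_0$ for $900.5$ of $\tau_1$, and then $10$ units of $\tau_1$ for $9774.5$ of $\tau_0$. Overall she pays $225.5$ units of $\tau_0$ and receives $890.5$ of $\tau_1$. A single swap with the same net input returns only $887.4$. \qedex
\end{exa}

\section{Conclusions}

We have determined how much a well-funded player can extract from a two-token AMM with a monotonic and subadditive swap rate function, using all the transactions that the model offers. Under the hypotheses of~\cite{BCL22}, homogeneity is exactly what makes the one-move solution optimal in every state. For regular functions with arbitrary directional input fees, substitutivity plays the same role.

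Some questions remain open. We have no formula for the value under input fees when substitutivity fails, and no exact criterion for the optimality of one swap when the two fees must be equal. Our strategies also incur no cost per transaction, and may need large amounts of tokens. With a bounded budget, the available scales would depend on the passive reserves, and the best rates could lose the monotonicity on which our proofs rely.

\begin{thebibliography}{AAE{\etalchar{+}}22}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[AAECB22]{AAECB22}
G.~Angeris, A.~Agrawal, A.~Evans, T.~Chitra, and S.~Boyd.
Constant function market makers: multi-asset trades via convex optimization.
In \emph{Handbook on Blockchain}. Springer, 2022.

\bibitem[AC20]{AC20}
G.~Angeris and T.~Chitra.
Improved price oracles: constant function market makers.
In \emph{ACM Advances in Financial Technologies}, 2020. arXiv:2003.10001.

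\bibitem[BCL22]{BCL22}
M.~Bartoletti, J.~H. Chiang, and A.~Lluch-Lafuente.
A theory of Automated Market Makers in DeFi.
\emph{Logical Methods in Computer Science}, 18(4):12:1--12:46, 2022. arXiv:2102.11350.

\bibitem[BF25]{BF25}
M.~Bichuch and Z.~Feinstein.
Axioms for automated market makers: a mathematical framework in FinTech and decentralized finance.
\emph{Operations Research}, published online 2025. arXiv:2210.01227.

\bibitem[BMZ25]{BMZ25}
M.~Bartoletti, R.~Marchesin, and R.~Zunino.
Certifying optimal MEV strategies with Lean. arXiv:2510.14480, 2025.

\bibitem[DBL26]{DBL26}
M.~Dessalvi, M.~Bartoletti, and A.~Lluch-Lafuente.
A formal approach to AMM fee mechanisms with Lean~4. arXiv:2602.00101, 2026.

\bibitem[DW23]{DW23}
V.~Danos and W.~Wang.
Consistency of automated market makers.
In \emph{Tokenomics 2022}, OASIcs 110, pages 4:1--4:12, 2023.

\bibitem[Lee23]{Lee23}
R.~Lee.
All AMMs are CFMMs. All DeFi markets have invariants. A DeFi market is arbitrage-free if and only if it has an increasing invariant. arXiv:2310.09782, 2023.

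\bibitem[PB24]{PB24}
D.~Pusceddu and M.~Bartoletti.
Formalizing Automated Market Makers in the Lean~4 theorem prover. arXiv:2402.06064, 2024.

\bibitem[SKM22]{SKM22}
J.~C. Schlegel, M.~Kwa\'snicki, and A.~Mamageishvili.
Axioms for constant function market makers. arXiv:2210.00048, 2022.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:model}}

\begin{proofof}{Lemma}{lem:passive}
The shares are worth $P\cdot r$ in total, and transactions conserve atomic tokens. So the sum of all net worths is constant~\cite[Lemma~4.5]{BCL22}. The wallets of the other users do not change, and the only part of them whose price varies is their $m$ shares, which are worth $m(P\cdot r)/S=P\cdot u$. This proves (a).

Deposits and redeems multiply $r$ and $S$ by the same factor, so they preserve $u$. To reach a scale $a'>a$, the player mints $(a'-a)m$ shares. To reach $a'\in[1,a)$ she burns $(a-a')m$ shares, which is allowed because she owns $(a-1)m<S$ of them. This proves (b).

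A swap preserves $S$, so the new passive reserves are $\big((au)\oplus_d ax\big)/a$. This is (c).
\end{proofof}

\section{Proofs for Section~\ref{sec:value}}

We use the following standard facts. A continuous function on an interval whose right derivative exists everywhere is nonincreasing if that derivative is nonpositive, and convex if it is nondecreasing. A convex function on an open interval is differentiable outside a countable set, and its right derivative is right-continuous.

\begin{proofof}{Lemma}{lem:local}
Monotonicity gives $\SX_d(x,r)\le X_d(r)$, and $X_d(r')\le X_d(r)$ when $r\preceq_d r'$. Scaling preserves $\preceq_d$, so (a) follows.

For (b), choose $a\ge1$ and $x>0$ such that $\SX_d(x,r)>\beta$, where $r=az$. Since $f_d(y,r)\le yX_d(r)$, all small inputs $y\in(0,x)$ are enabled at $r$. For these, subadditivity gives
\[
f_d(x,r)\le y\,X_d(r)+(x-y)\,X_d(r\oplus_d y).
\]
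Hence $r'=r\oplus_d y$ satisfies $X_d(r')>\beta$ if $y$ is small enough. Choose $x'$ with $\SX_d(x',r')>\beta$. Because $az\prec_d r'$, there is a closed box $N\subset Q$, with $z$ in its interior, such that $av\preceq_d r'$ for all $v\in N$. Let $z^-$ be the $\preceq_d$-least corner of $N$, and let $M=X_d(az^-)$. By monotonicity, a $d$-step from $N$ of size at most $x'/a$ at scale $a$ has rate in $(\beta,M]$. Take $\eta\le x'/a$ such that $M\eta<v_\od$ for all $v\in N$. Then the steps of size at most $\eta$ are enabled.

By (a) and (b), $\BX_d>\beta$ on $N$, which is lower semicontinuity. If $z$ is crossed, apply this to positive numbers $\beta_d<\BX_d(z)$ with $\beta_0\beta_1>1$: all the points near $z$ are then crossed.
\end{proofof}

\begin{proofof}{Lemma}{lem:drain}
Let $z$ be attainable and crossed. Choose positive $\beta_d<\BX_d(z)$ and $\pi$ with $1/\beta_1<\pi<\beta_0$. Lemma~\ref{lem:local}(b) provides scales $a_0,a_1$ for the two directions, and we can take the same $N,\eta,M$ for both. Let
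\[
L(v)=\frac{\pi v_0+v_1}{\pi z_0+z_1},\qquad
\kappa=\frac{\min\{\beta_0-\pi,\ \pi\beta_1-1\}}{\pi z_0+z_1}>0 .
\]
A $d$-step from $N$ of size $x\le\eta$ at scale $a_d$ decreases $L$ by at least $\kappa x$. Choose $\delta>0$ so small that
\[
I=\{v\in Q \mid L(v)=1,\ |v_1/v_0-z_1/z_0|\le\delta\}
\]
is a compact segment contained in $N$. Since rates are at most $M$, we can decrease $\eta$ so that these steps, when they start in $I$, change the ratio $v_1/v_0$ by at most $\delta$.

Given $v\in I$, let $d=0$ if $v_1/v_0\ge z_1/z_0$, and $d=1$ otherwise. A $0$-step decreases the ratio and a $1$-step increases it. So the $d$-step from $v$ of size $\eta$ at scale $a_d$ keeps the ratio within $\delta$ of $z_1/z_0$. It therefore ends at $\theta v'$, with $v'\in I$ and $0<\theta\le1-\kappa\eta$.

Now let $t\in(0,1]$. The $d$-step from $tv$ of size $t\eta$ at scale $a_d/t\ge1$ has the same rate $\SX_d(a_d\eta,a_dv)$, and so it ends at $t\theta v'$. Starting from $z\in I$, after $n$ such steps the passive reserves lie in $tI$ for some $t\le(1-\kappa\eta)^n$. Thus $\Gamma$ is drainable, and $O(\log(1/\varepsilon))$ steps suffice. Each step takes at most two transactions.

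Just before each of these swaps, the actual reserves lie in $a_0I\cup a_1I$, and the input is $a_0\eta$ or $a_1\eta$. So the reserves are bounded independently of $n$. At any time, the player's net outlay of each atomic token equals the increase of the corresponding reserve, and hence it is bounded too.
\end{proofof}

\begin{proofof}{Lemma}{lem:branch}
By symmetry let $d=0$. The number $M=\BX_0(u)$ is finite, because $u$ is not crossed and $\BX_1(u)>0$.

\emph{Approximation.} For an integer $n>1/u_1$, let $K_n=[u_0,u_0+n]\times[1/n,u_1]$. For each $z\in K_n$ apply Lemma~\ref{lem:local}(b) with $\beta=\BX_0(z)-1/n$, shrinking the neighbourhood to an open one of diameter less than $1/n$. Finitely many of these neighbourhoods cover $K_n$. Let $\eta_n\in(0,1/n]$ be at most each of their step bounds.

Starting from $u$, make $0$-steps of size $\eta_n$, each at the scale assigned to a member of the cover that contains the current point. Stop on leaving $K_n$, which happens after finitely many steps. The rate $\rho$ of the step from a point $v$ satisfies
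\begin{equation}
\label{eq:euler}
\BX_0(z)-1/n<\rho\le\BX_0(v)\le M\qquad\text{for some $z$ with } |z-v|<1/n .
\end{equation}
Let $g_n$ interpolate the visited points linearly, and be constant after the last one. The $g_n$ are positive, nonincreasing and $M$-Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a nonincreasing $M$-Lipschitz function $h\ge0$ with $h(u_0)=u_1$. From now on $n$ ranges over this subsequence.

If $h(s)>0$, then for large $n$ we have $s<u_0+n$ and $g_n>1/n$ on $[u_0,s]$, so the construction continues beyond $s$. Hence $(s,h(s))$ is a limit of attainable points.

\emph{The equation.} If $h(s)=0$, then $h$ vanishes after $s$, and~\eqref{eq:branch} holds at $s$. Otherwise let $p=(s,h(s))$ and $0<\delta<\BX_0(p)$. By lower semicontinuity, $\BX_0>\BX_0(p)-\delta$ on a ball around $p$. Let $s'>s$ be close enough to $s$, with $h(s')>0$. For large $n$, each step whose range of abscissae meets $[s,s']$ has its point $z$ of~\eqref{eq:euler} in that ball. Passing to the limit,
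\[
h(s)-h(s')\ge(\BX_0(p)-\delta)(s'-s).
\]
In particular $h(s'')<h(s)$ for every $s''>s$.

Fix $s''\in(s,s')$. A step whose range of abscissae meets $[s'',s']$ starts at a point $v$ with $v_0\ge s''-1/n$ and $v_1\le g_n(s'')+M/n$. For large $n$ this gives $p\preceq_0v$, so its rate is at most $\BX_0(p)$. Therefore $h(s'')-h(s')\le\BX_0(p)(s'-s'')$. Letting $s''\downarrow s$,
\[
h(s)-h(s')\le\BX_0(p)(s'-s).
\]
As $\delta$ is arbitrary, $h'_+(s)=-\BX_0(p)$. By Lemma~\ref{lem:local}(a) this derivative is nondecreasing, so $h$ is convex.

\emph{Uniqueness.} If $g$ is another solution, then $(h-g)^2$ has right derivative
\[
2\,\big(h(s)-g(s)\big)\big(\BX_0(s,g(s))-\BX_0(s,h(s))\big)\le0,
\]
because $\BX_0(s,\cdot)$ is nondecreasing on $[0,\infty)$. Since $(h-g)^2$ vanishes at $u_0$, we get $h=g$.
\end{proofof}

\subsection*{Two auxiliary lemmas}

The next two lemmas are used both for Lemma~\ref{lem:invariance} and for input fees.

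\begin{lem}[Gluing]
\label{lem:glue}
For $d\in\{0,1\}$, let $h_d:[u_d,\infty)\to[0,\infty)$ be continuous, convex, nonincreasing, and strictly decreasing while positive, with $h_d(u_d)=u_\od$. Assume that the initial slopes are finite, and that $(h_0)'_+(u_0)\cdot(h_1)'_+(u_1)\le1$. Let $\ell=\inf h_1$, and define
\[
\gamma=h_1^{-1}\ \text{ on }(\ell,u_0],\qquad \gamma=h_0\ \text{ on }[u_0,\infty).
\]
Then $\gamma$ is convex and nonincreasing. A point $v\in Q$ is componentwise above some $\pt{d}{s}{h_d(s)}$ if and only if $v_0>\ell$ and $v_1\ge\gamma(v_0)$.
\end{lem}

\begin{proof}
The inverse of a strictly decreasing convex function is decreasing and convex. At $u_0$, the left derivative $1/(h_1)'_+(u_1)$ is at most the right derivative $(h_0)'_+(u_0)$, so $\gamma$ is convex. The graph of $\gamma$ consists of all the points $\pt{d}{s}{h_d(s)}$, except the points $(0,t)$ with $h_1(t)=0$. If such a point exists, then $\ell=0$ and $\gamma\le t$ everywhere. The last claim follows, since $\gamma$ is nonincreasing.
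\end{proof}

\begin{lem}[Comparison]
\label{lem:compare}
Let $\gamma$ be convex and nonincreasing on an open interval containing $[s_0,s_1]$, with $\gamma(s_1)>0$. Let $M\ge0$, and let $w:[s_0,s_1]\to\mathbb{R}$ satisfy $w(s_0)\ge\gamma(s_0)$. Assume that for each $s\in[s_0,s_1)$ with $w(s)>0$ there is $\beta(s)\le M$ such that:
\begin{enumerate}[(i)]
\item $w(s')\ge w(s)-\beta(s)(s'-s)$ for all $s'\in(s,s_1]$;
\item if $w(s)<\gamma(s)$, then $\beta(s)\le-\gamma'_+(s)$.
\end{enumerate}
Then $w(s_1)\ge\gamma(s_1)$.
\end{lem}

\begin{proof}
Let $C=M+\gamma'_+(s_1)-\gamma'_+(s_0)$. Divide $[s_0,s_1]$ evenly by points $t_j=s_0+j\eta$, with $C\eta<\gamma(s_1)$. We show by induction that
\[
e_j:=\gamma(t_j)-w(t_j)\le\eta\,\big(M+\gamma'_+(t_j)-\gamma'_+(s_0)\big).
\]
This holds for $j=0$. If it holds for $j$, then $w(t_j)\ge\gamma(s_1)-C\eta>0$, so the assumption applies at $t_j$. If $e_j\le0$, then (i) gives $e_{j+1}\le M\eta$, as $\gamma$ is nonincreasing. If $e_j>0$, then (i), (ii) and convexity give
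\[
e_{j+1}\le e_j+\gamma(t_{j+1})-\gamma(t_j)-\eta\,\gamma'_+(t_j)\le e_j+\eta\big(\gamma'_+(t_{j+1})-\gamma'_+(t_j)\big).
\]
In both cases the claim holds for $j+1$. So $\gamma(s_1)-w(s_1)\le C\eta$, and we let $\eta\to0$.
\end{proof}

\begin{proofof}{Lemma}{lem:invariance}
The statement is symmetric in the two tokens, so it is enough to consider $0$-steps. Since $u$ is not crossed, Lemma~\ref{lem:glue} applies to the branches, and $U=\{v\in Q\mid v_0>\ell,\ v_1\ge\gamma(v_0)\}$. We claim that
\begin{equation}
\label{eq:slope}
\BX_0(s,\gamma(s))\le-\gamma'_+(s)\qquad\text{whenever }\gamma(s)>0 .
\end{equation}
For $s\ge u_0$ this is~\eqref{eq:branch}. Let $s<u_0$. If $\gamma$ is differentiable at $s$, then
\[
-\gamma'(s)=1/\BX_1(s,\gamma(s))\ge\BX_0(s,\gamma(s)),
\]
because this point of the frontier is not crossed. Any other $s<u_0$ is a limit from the right of points of differentiability. There~\eqref{eq:slope} follows from the lower semicontinuity of $\BX_0$ and the right-continuity of $\gamma'_+$.

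Consider an enabled $0$-step from $v\in U$, of size $x$ at scale $a$. Let $s_1=v_0+x$, and
\[
w(s)=v_1-f_0\big(a(s-v_0),av\big)/a\qquad(v_0\le s\le s_1).
\]
The step ends at $(s_1,w(s_1))\in Q$, and we must prove that $w(s_1)\ge\gamma(s_1)$. We may assume $\gamma(s_1)>0$. When $w(s)>0$, let $\beta(s)=X_0(as,aw(s))$. This is at most $X_0(av)$, since $v\preceq_0(s,w(s))$. Subadditivity and $\SX_0\le X_0$ give condition (i) of Lemma~\ref{lem:compare}. If $0<w(s)<\gamma(s)$, then
\[
\beta(s)\le\BX_0(s,w(s))\le\BX_0(s,\gamma(s))\le-\gamma'_+(s),
\]
which is condition (ii). Lemma~\ref{lem:compare} concludes the proof.
\end{proofof}

\begin{proofof}{Theorem}{thm:main}
If $u$ is crossed, apply Lemma~\ref{lem:drain}. If $u$ is not crossed but some $z\in F(u)$ is, then $z\in Q$, and $z$ is a limit of attainable points by Lemma~\ref{lem:branch}. Crossed points form an open set, so one of these attainable points is crossed, and Lemma~\ref{lem:drain} applies again. This proves (a).

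For (b), consider the price $P_ds+P_\od h_d(s)$ of the points of the $d$-branch. It is a positive convex function of $s$ that tends to infinity, and its right derivative is
\[
P_d-P_\od\,\BX_d\big(\pt{d}{s}{h_d(s)}\big).
\]
So it has a least minimiser, which is the first $s$ where this derivative is nonnegative. The derivative cannot be negative at $u$ for both $d$, since $u$ would then be crossed. This gives the stated description of a minimiser $z$ over $F(u)$, and shows that $P\cdot z>0$.

The point $z$ is either in $Q$ or is the first point where a branch meets an axis. In both cases it is a limit of attainable points, so $V(\Gamma)\ge P\cdot u-P\cdot z$. By Lemma~\ref{lem:invariance}, every attainable point $v$ lies in $U$, so $P\cdot v\ge P\cdot z$. This gives the opposite inequality.
\end{proofof}

\section{Proofs for Section~\ref{sec:additive}}

\begin{proofof}{Lemma}{lem:single}
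Write $f(x)=f_d(x,r)$. Let $x^*$ be the infimum of the inputs that are not enabled, or $\infty$ if there are none. We have $x^*>0$, because $f(x)\le xX_d(r)$. For $0\le x<x^*$ and $y>0$, additivity gives
\begin{equation}
\label{eq:increment}
f(x+y)-f(x)=y\cdot\SX_d(y,r\oplus_d x)\in\big(0,\ yX_d(r)\big].
\end{equation}
So $f$ is increasing and Lipschitz on $[0,x^*)$, with right derivative $X_d(r\oplus_d x)$.

Suppose that $x^*<\infty$. There are inputs $x'\ge x^*$ arbitrarily close to $x^*$ with $f(x')\ge r_\od$. The upper bound in~\eqref{eq:increment} then shows that $f(x)\to r_\od$ as $x\uparrow x^*$, and the lower bound shows that $f\ge r_\od$ on $[x^*,\infty)$. Hence, whether or not $x^*$ is finite, $c_d^r$ is continuous and solves the equation in (a). Convexity and uniqueness follow from the monotonicity of $X_d$, as in the proof of Lemma~\ref{lem:branch}.

For (b), by Lemma~\ref{lem:passive} the gain of the swap is $(m/S)(P_\od f(x)-P_dx)$. This function is concave, and tends to $-\infty$ because $f<r_\od$. Its right derivative is $(m/S)(P_\od X_d(r\oplus_d x)-P_d)$. Its least maximiser is the first point where this derivative is nonpositive, and any zero of the derivative is a maximiser. If $\SX$ is strictly monotonic, then by~\eqref{eq:increment} $f$ is affine on no interval, and so the maximiser is unique.
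\end{proofof}

\begin{proofof}{Lemma}{lem:opposite}
By symmetry let $d=0$. For small $y>0$, let $r''=r'\oplus_1y$ and $\rho=\SX_1(y,r')$. By reversibility, $r''\oplus_0\rho y=r'$, and so $\SX_0(\rho y,r'')=1/\rho$. By Lemma~\ref{lem:single}(a), $f_0(\cdot,r'')$ is concave on the enabled inputs. Comparing its average slope on $[0,\rho y]$ with its right derivatives at the endpoints, we obtain
\[
X_0(r')\le1/\rho\le X_0(r'').
\]
As $y\to0$, we have $\rho\to X_1(r')$ and $r''\to r'$. The first inequality gives (a) at the arbitrary point $r'$. If $r\prec_0r'$, then $r\preceq_0r''$ for small $y$. Hence $1/\rho\le X_0(r)$, which gives (b).
\end{proofof}

\begin{proofof}{Theorem}{thm:dichotomy}
By Lemma~\ref{lem:single}(b), $V_1(\Gamma)$ is attained with at most one swap. The resulting passive reserves are positive, so $V_1(\Gamma)<P\cdot u$, and the two alternatives in (a) exclude each other.

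Assume that $\Gamma$ is not drainable. By Theorem~\ref{thm:main}, $F(u)$ is defined and has no crossed points. Let $z\prec_d z'$ be points of the $d$-branch in $Q$, and let $a\ge1$. By Lemma~\ref{lem:opposite}(b),
\[
X_d(az)\ge\frac1{X_\od(az')}\ge\frac1{\BX_\od(z')}\ge\BX_d(z').
\]
Let $z'\to z$ along the branch. Lower semicontinuity gives $X_d(az)\ge\BX_d(z)$, and hence equality. So $s\mapsto a\,h_d(s/a)$ solves the equation of Lemma~\ref{lem:single}(a) for the reserves $au$. By uniqueness,
\begin{equation}
\label{eq:scaled}
c_d^{au}(as)=a\,h_d(s)\qquad\text{for all }a\ge1\text{ and }s\ge u_d .
\end{equation}
Take for $a$ the scale of $\Gamma$. Then~\eqref{eq:scaled} and output-boundedness show that each point of $F(u)$ is reached with at most one swap. Theorem~\ref{thm:main}(b) now gives (a).

For (b), assume that $V=V_1$ in all states. Then no state is drainable, so~\eqref{eq:scaled} holds for every $u\in Q$. Comparing a general $a$ with $a=1$ yields $f_d(ax,au)=af_d(x,u)$ for all $a\ge1$. Replacing $(x,u,a)$ by $(ax,au,1/a)$ extends this to $a<1$. Thus $\SX$ is homogeneous.

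Conversely, if $\SX$ is homogeneous then $\BX_d=X_d$. By Lemma~\ref{lem:opposite}(a) no point is crossed. So no state is drainable, and (a) gives $V=V_1$.
\end{proofof}

\section{Proofs for Section~\ref{sec:fees}}

In this appendix $f_d$, $\oplus_d$ and $X_d$ always refer to the function without fees.

\begin{proofof}{Lemma}{lem:outfee}
Only subadditivity needs an argument. Let $r'=\pt{d}{r_d+x}{\,r_\od-\phi_df_d(x,r)}$ be the reserves after a swap with the fee. Then $r'\preceq_d r\oplus_d x$, and both points are in $Q$. By subadditivity and monotonicity of $\SX$,
\[
\phi_df_d(x+y,r)\le\phi_df_d(x,r)+\phi_df_d(y,r\oplus_d x)\le\phi_df_d(x,r)+\phi_df_d(y,r'),
\]
as required.
\end{proofof}

\subsection*{Single swaps with input fees}

Let $\SX$ be regular, and fix $u$ and $\phi$. Then $\BX_d=X_d$, so $X_d$ is lower semicontinuous, and no point is crossed. The branches $h_d$ from $u$ are the swap curves $c_d^u$, and they are positive. Let $\gamma$ and $U$ be the curve and the set associated to them in the proof of Lemma~\ref{lem:invariance}.

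The function $\SX^{\mathrm{in}}$ is homogeneous, so its steps do not depend on the scale. A $d$-step of size $x$ leads from $v$ to $\pt{d}{v_d+x}{\,v_\od-f_d(\phi_dx,v)}$. In particular, single steps from $u$ trace the graphs of
\begin{equation}
\label{eq:feecurve}
\begin{aligned}
g_d(s)&=h_d\big(u_d+\phi_d(s-u_d)\big),\\
\text{where}\quad (g_d)'_+(s)&=-\phi_d\,X_d\big(\pt{d}{u_d+\phi_d(s-u_d)}{\,g_d(s)}\big).
\end{aligned}
\end{equation}
These functions satisfy the hypotheses of Lemma~\ref{lem:glue}. They glue into a positive, strictly decreasing, convex function $\gamma_\phi$, whose graph is the set of points reached with at most one swap. Let $U_\phi$ be the set of points on or above this graph. Since $g_d\ge h_d$, we have $U_\phi\subseteq U$.

\begin{lem}[Separation]
\label{lem:separate}
Assume that a strategy for $\SX^{\mathrm{in}}$ leads to passive reserves $v$, where $v_0$ is in the domain of $\gamma_\phi$ and $v_1<\gamma_\phi(v_0)$. Then, for some prices, its gain exceeds $V_1(\Gamma)$.
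\end{lem}

\begin{proof}
Take $P=(-(\gamma_\phi)'_+(v_0),1)$, whose components are positive. By convexity, every point $z$ of the graph satisfies $P\cdot z\ge P\cdot(v_0,\gamma_\phi(v_0))$, and the right-hand side exceeds $P\cdot v$.
\end{proof}

\begin{proofof}{Theorem}{thm:infee}
\emph{(a) implies (b).} For $0<p\le s$ we have $\phi_ds\le p+\phi_d(s-p)\le s$. So substitutivity gives, for all $t>0$,
\begin{equation}
\label{eq:subst}
\phi_d\,X_d\big(\pt{d}{p+\phi_d(s-p)}{\,t}\big)\le X_d\big(\pt{d}{s}{t}\big).
\end{equation}
Let $s<u_0$ be a point where $\gamma_\phi$ is differentiable. By~\eqref{eq:feecurve} and~\eqref{eq:subst} for $d=1$, and by Lemma~\ref{lem:opposite}(a),
\[
-\gamma_\phi'(s)\ge1/X_1(s,\gamma_\phi(s))\ge X_0(s,\gamma_\phi(s)).
\]
Taking limits from the right, as for~\eqref{eq:slope}, we get
\begin{equation}
\label{eq:feeslope}
X_0(s,\gamma_\phi(s))\le-(\gamma_\phi)'_+(s)\qquad\text{for all $s<u_0$ in the domain of }\gamma_\phi .
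\end{equation}

We show that steps with fees do not leave $U_\phi$. By symmetry, consider a $0$-step from $v\in U_\phi$. It ends at $(s_1,w(s_1))$ for some $s_1>v_0$, where $w(s)=v_1-f_0(\phi_0(s-v_0),v)$. By Lemma~\ref{lem:single}(a), $w$ is convex, and its right derivative is $-\beta(s)$, where
\[
\beta(s)=\phi_0\,X_0\big(v_0+\phi_0(s-v_0),\,w(s)\big)\le X_0(v).
\]
So condition (i) of Lemma~\ref{lem:compare} holds. We prove that $w(s_1)\ge\gamma_\phi(s_1)$ in three cases.
\begin{itemize}
\item $u_0\le v_0$. Then $v_0+\phi_0(s-v_0)\ge u_0+\phi_0(s-u_0)$. If $w(s)<\gamma_\phi(s)$, monotonicity and~\eqref{eq:feecurve} give $\beta(s)\le-(\gamma_\phi)'_+(s)$. So Lemma~\ref{lem:compare} applies.

\item $s_1\le u_0$. If $s<s_1$ and $w(s)<\gamma_\phi(s)$, then by~\eqref{eq:subst}, monotonicity and~\eqref{eq:feeslope},
\[
\beta(s)\le X_0(s,w(s))\le X_0(s,\gamma_\phi(s))\le-(\gamma_\phi)'_+(s).
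\]
So Lemma~\ref{lem:compare} applies again.

\item $v_0<u_0<s_1$. Since $v\in U$, Lemma~\ref{lem:invariance} shows that the fee-less step of size $\phi_0(s_1-v_0)$ from $v$ ends in $U$. As $\gamma$ is nonincreasing,
\[
w(s_1)\ge\gamma\big(v_0+\phi_0(s_1-v_0)\big)\ge\gamma\big(u_0+\phi_0(s_1-u_0)\big)=\gamma_\phi(s_1).
\]
\end{itemize}
Thus every attainable point is on or above the graph of $\gamma_\phi$. The function $P\cdot z$ has a minimum on that graph, because $P_ds+P_\od g_d(s)$ is continuous and tends to infinity with $s$. The minimiser is reached with at most one swap, which proves (b).

\medskip
\emph{(b) implies (a).} For $z\in Q$, let $\ell(z)=\inf c_1^z$, so that $0\le\ell(z)<z_0$. We first prove that
\begin{equation}
\label{eq:necessary}
(s'-p)\,X_0(s',z_1)\ge(z_0-p)\,X_0(z)\qquad\text{whenever }\ell(z)<p<z_0<s'.
\end{equation}
Let $u$ be the point with $u_0=p$ on the $1$-swap curve from $z$. By reversibility, $z=u\oplus_0(z_0-p)$. Choose $s>s'$, and consider a state with passive reserves $u$ and the fees
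\[
\phi_0=\frac{z_0-p}{s-p},\qquad\phi_1=1 .
\]
The $0$-step of size $s-p$ leads from $u$ to $v=(s,z_1)$. Thus $\gamma_\phi(s)=z_1$, and $(\gamma_\phi)'_+(s)=-\phi_0X_0(z)$ by~\eqref{eq:feecurve}. A further $1$-step of small size $y$ leads to $(s-f_1(y,v),\,z_1+y)$. By (b) and Lemma~\ref{lem:separate}, this point is not below the graph of $\gamma_\phi$. Using convexity,
\[
z_1+y\ge\gamma_\phi\big(s-f_1(y,v)\big)\ge z_1+\phi_0X_0(z)\,f_1(y,v).
\]
Subtracting $z_1$, dividing by $y$ and letting $y\to0$ gives $\phi_0X_0(z)X_1(v)\le1$. Now pick $b\in(1,s/s')$, so that $(bs',bz_1)\prec_0v$. By homogeneity and Lemma~\ref{lem:opposite}(b),
\[
X_0(s',z_1)=X_0(bs',bz_1)\ge\frac1{X_1(v)}\ge\frac{z_0-p}{s-p}\,X_0(z).
\]
Letting $s\downarrow s'$ proves~\eqref{eq:necessary}.

Next we show that all swap curves tend to $0$. Fix $z$ and $p$ as above, and let $\kappa=(z_0-p)X_0(z)/z_1>0$. By~\eqref{eq:necessary} and homogeneity, $X_0(v)\ge\kappa\,v_1/v_0$ whenever $v_1/v_0<z_1/z_0$. So the convex function $c=c_0^z$ satisfies $c'_+(s)\le-\kappa\,c(s)/s$ for $s>z_0$. Integrating, $c(s)\le z_1(z_0/s)^\kappa$, which tends to $0$. Condition (b) is symmetric in the two tokens, so the same argument applies to $1$-swap curves. That is, $\ell(z)=0$ for all $z$.

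We can therefore let $p\downarrow0$ in~\eqref{eq:necessary}, obtaining $s'X_0(s',z_1)\ge z_0X_0(z)$ for all $s'>z_0$. This is substitutivity for $d=0$, and the case $d=1$ is symmetric.
\end{proofof}

\begin{proofof}{Theorem}{thm:twoswaps}
The output of $\SX^{(q)}$ is
\[
f_d(x,r)=r_\od\Big(1-\big(1+\delta\,r_\od^{\,q}\big)^{-1/q}\Big),\qquad\text{where }\delta=r_d^{-q}-(r_d+x)^{-q}>0 .
\]
Output-boundedness and homogeneity can be read off this formula. Additivity and reversibility hold because the output is the unique one that preserves $r_0^{-q}+r_1^{-q}$. The output is strictly increasing in $r_\od$ and in $\delta$, and $\delta$ is strictly decreasing in $r_d$. The derivative in $x$ is $(r'_\od/r'_d)^{1+q}$, with $r'=r\oplus_dx$. It is strictly decreasing in $x$, and hence so is $f_d(x,r)/x$. Thus $\SX^{(q)}$ is strictly monotonic.

Let $J(s)=(1-s^{-q})^{-1/q}$ for $s>1$. Its graph is the level set $r_0^{-q}+r_1^{-q}=1$. Let $k(y)=J(1+\phi y)-1$ for $y>0$. Then
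\[
k(y)\sim(q\phi y)^{-1/q}\quad(y\to0),\qquad k(y)\sim(\phi y)^{-q}/q\quad(y\to\infty).
\]
Composing the two estimates,
\[
\lim_{y\to0}\frac{k(k(y))}{y}=\phi^{1-q},\qquad\lim_{y\to\infty}\frac{k(k(y))}{y}=\phi^{1-1/q}.
\]
The first limit exceeds $1$ if $q>1$, and the second does if $q<1$. So we can fix $y$ with $k(k(y))>y$.

Let $u=(1+\varepsilon,J(1+\varepsilon))$, with $0<\varepsilon<k(y)$, and let the player hold no shares. For $s\ge u_0$ we have $\gamma_\phi(s)=J(u_0+\phi(s-u_0))$. Hence $\gamma_\phi(1+k(y))$ tends to $1+k(k(y))$ as $\varepsilon\to0$. Fix $\varepsilon$ such that $\gamma_\phi(1+k(y))>1+y$.

A $0$-swap with input $x$ leads to $v=(u_0+x,\,J(u_0+\phi x))$. A subsequent $1$-swap with input $y$ leads to
\[
v'=\Big(\big(v_0^{-q}+v_1^{-q}-(v_1+\phi y)^{-q}\big)^{-1/q},\ v_1+y\Big).
\]
As $x\to\infty$ we have $v_0\to\infty$ and $v_1\to1$, so $v'\to(1+k(y),\,1+y)$. By continuity of $\gamma_\phi$, for large $x$ we get $v'_0>u_0$ and $v'_1<\gamma_\phi(v'_0)$. Lemma~\ref{lem:separate} provides the required prices.
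\end{proofof}

\end{document}
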